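# Stable Prediction from Unstable Model Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is stable when a change in one training example moves its predictions by at most a known amount $\tau$. Such a bound controls the generalization error and reduces full conformal prediction to a single fit. It is available mainly for strongly convex problems, and the generic way of enforcing it, subsampling, loses a polynomial factor in accuracy. We prove that empirical risk minimization over *any* bounded real-valued class can be stabilized with polynomially many calls to the minimizer. The statistical cost is optimal, up to logarithms, among all stable learners, efficient or not. In particular, stability and excess risk can both be brought down to the order of the Rademacher complexity. An oracle for arbitrary losses yields uniform stability. For the stability with respect to labels that conformal prediction needs, it is enough to minimize linear functions over the class.

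## 1. Introduction

Full conformal prediction (Vovk et al., 2005) tests every candidate value of an unknown response by refitting the model on it. Ndiaye (2022) showed that one fit suffices when a change of the test label moves each fitted value by at most $\tau$. The interval computed from an arbitrary candidate, widened by $2\tau$, then contains the full conformal set. Bounds of the same type also control generalization (Bousquet & Elisseeff, 2002).

This requires a bound $\tau$ that is both known and small. Ndiaye derives it from strong convexity and identifies its absence for other models as a limitation. His experiments with boosted trees and neural networks use guessed values. A sharper analysis cannot remove the difficulty in general, because an empirical risk minimizer may jump between distant solutions when one label changes.

We therefore ask whether the learner can be repaired. If we know how to fit a class, can we fit it stably, without losing accuracy or tractability?

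**Contribution.** We show that we can, for every bounded class and every convex Lipschitz loss. The user chooses $\tau$, and the algorithm needs no information on the complexity of the class. If the Rademacher complexity on $k$ points is at most $\sqrt{d/k}$, the excess risk is $\tilde O(d/(n\tau)+\tau)$. Stability and excess risk can thus both be $\tilde O(\sqrt{d/n})$, whereas subsampling gives $(d/n)^{1/3}$. Dagan & Feldman (2020) obtained this rate for binary classes by enumerating a cover of exponential size. Our algorithms use polynomially many fits and apply to all real-valued classes, including nonparametric ones.

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $f_i=f(x_i)$. The projection onto an interval $I$ is $\Pi_I$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants. The symbols $\xi,\xi',\xi_t,\xi_t'$ denote independent standard Gaussian vectors, drawn afresh at each use. The class $\mathcal F$ consists of functions $\mathcal X\to[0,1]$, and is taken countable to avoid measurability questions. The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $[0,1]$ for every real $y$, as are the absolute and pinball losses.

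## 2. Stability and Conformal Prediction

A learner maps a dataset $\mathcal D=(x_i,y_i)_{i\in[n]}$, with $n\ge2$, to a predictor $\mu_{\mathcal D}$ defined at least at $x_1,\dots,x_n$. It is symmetric if the order of the examples is irrelevant.

**Definition 2.1 (Stability).** A learner is *$\tau$-label stable* if $\max_i|\mu_{\mathcal D}(x_i)-\mu_{\mathcal D'}(x_i)|\le\tau$ whenever $\mathcal D$ and $\mathcal D'$ differ in one label. It is *$\tau$-uniformly stable* if $\sup_{x\in\mathcal X}|\mu_{\mathcal D}(x)-\mu_{\mathcal D'}(x)|\le\tau$ whenever they differ in one example.

The first notion is the one required by Ndiaye (2022) for the absolute residual score. Let the $n$-th example be the test point, and let $\mu_z$ be the fit with $y_n$ replaced by $z$. Let $Q(z)$ be the $\lceil(1-\alpha)n\rceil$-th smallest of the residuals $|y_i-\mu_z(x_i)|$, $i<n$, or $+\infty$ if that index is $n$. For a symmetric learner and exchangeable data, the full conformal set
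$$\Gamma^{(\alpha)}(x_n)=\{z:\ |z-\mu_z(x_n)|\le Q(z)\}$$
contains $y_n$ with probability at least $1-\alpha$ (Vovk et al., 2005).

We access $\mathcal F$ only through model fits.

**Definition 2.2 (Oracles).** Given points $x_1,\dots,x_m$ and bounded functions $q_i:[0,1]\to\mathbb R$, a *general oracle* returns an $f\in\mathcal F$ minimizing $\sum_iq_i(f(x_i))$. A *linear oracle* does so only for $q_i(t)=w_it$. The answer depends only on the query. An additive error $n^{-C}$, with $C$ large enough, is allowed.

The general oracle is that of Block et al. (2024). The linear oracle runs in polynomial time for decision trees of fixed depth, by enumeration, and for Lipschitz or monotone functions, by linear programming.

### 2.1. Computational Limitations and Previous Works

Later stable conformal methods still rely on explicit bounds for the learner (Lee & Zhang, 2025; Razafindrakoto et al., 2026). The correction of Bhattacharyya et al. (2026) is distribution free, and its guarantee tightens to about $1-\alpha$ under stability.

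Regularization stabilizes convex optimization in uniformly convex geometries (Attia & Koren, 2022; Vary et al., 2024). For an arbitrary class, one can average fits on subsamples of size $\tau n$ (Shalev-Shwartz et al., 2010), which gives excess risk $\sqrt{d/(n\tau)}$. Bagging with larger subsamples controls the average influence of an example, but not the worst one (Soloff et al., 2024). Chakraborty et al. (2026) study the price of stability in several mean estimation problems and in nonparametric regression.

Two works are closest to ours. Dagan & Feldman (2020) show that $\tilde O(d/(\tau\epsilon)+d/\epsilon^2)$ examples suffice, and are nearly necessary, for excess error $\epsilon$ on a binary class of VC dimension $d$. They run the exponential mechanism over all labelings of a subsample. We borrow their idea of building candidates from a subsample while scoring them on all the data.

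Block et al. (2024) give oracle-efficient learners for real-valued classes under the stronger requirement of differential privacy, given public features. Their sample sizes scale as $\epsilon^{-14}$, or $\epsilon^{-5}$ for convex classes. Like them, we average perturbed fits and add Gaussian noise.

Oracle efficiency is not always free. In transductive online learning, polynomially many fits cannot match the halving algorithm (Wu, 2026).

## 3. Stabilization via Repeated Model Fits

For independent uniform signs $\varepsilon_j$, let
$$\mathfrak R_k=\sup_{x_1,\dots,x_k}\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{j=1}^k\varepsilon_jf(x_j),\qquad \psi(\tau)=\max_{k\in[n]}\min\Big\{\mathfrak R_k,\ \frac{k\,\mathfrak R_k^2}{n\tau}\Big\}.$$
Taking $k=n$ shows that $\psi(\tau)\ge\tau$ when $\tau\le\mathfrak R_n$. Also $\psi(\tau)\le4\mathfrak R_n^2/\tau$, by Lemma A.3.

**Theorem 3.1.** *Let $\tau\in[1/n,1]$. There exist*

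*(a) a symmetric $\tau$-label stable learner using a linear oracle, and*

*(b) a symmetric $\tau$-uniformly stable learner using a general oracle,*

*each of which satisfies, on every dataset,*
$$\frac1n\sum_{i=1}^n\ell(\mu_{\mathcal D}(x_i),y_i)\le\inf_{f\in\mathcal F}\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)+C\log^{12}(n)\,\big(\psi(\tau)+\tau\big).\tag{1}$$
*For any $\beta\in(0,1)$, the $n$ fitted values can all be computed within $1/n$, with probability at least $1-\beta$, using $n^C\log(2/\beta)$ oracle calls and real operations. In case (b), the same holds for the values at any $n$ points.*

For i.i.d. data and any fixed $\hat z$, stability gives $\mathbb E\ell(\mu_{\hat z}(x_n),y_n)\le\tau+\mathbb E\ell(\mu_{y_n}(x_n),y_n)$. By symmetry, the last term is the expected training loss. Hence the last term of (1) also bounds the expected excess risk. With $\tau=\max(\mathfrak R_n,1/n)$, we recover the usual guarantee for empirical risk minimization, up to logarithms.

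For $1/n\le\tau\le\mathfrak R_n$, unlimited computation can gain only logarithmic factors. The proof adapts the lower bound of Dagan & Feldman (2020).

**Proposition 3.2 (Optimality).** *Consider a $[0,1]$-valued rule that predicts $y_n$ from $x_n$ and $n-1$ examples, and moves by at most $\tau$ when one training label changes. For the absolute loss, its worst-case expected excess risk over i.i.d. data is at least $\psi(\tau)/2$.*

*Proof.* Fix points $x^1,\dots,x^k$ with Rademacher average $R$, and let $\theta=\min\{1,kR/(n\tau)\}$. Draw uniform signs $\varepsilon_j$. To generate an example, pick $j\in[k]$ uniformly, set $x=x^j$, and draw $y\in\{0,1\}$ with mean $(1+\theta\varepsilon_j)/2$. A predictor $u$ has risk
$$\tfrac12-\tfrac\theta k\textstyle\sum_j\varepsilon_j\big(u(x^j)-\tfrac12\big).$$
Averaged over the signs, the best risk in $\mathcal F$ is $\frac12-\theta R$.

The samples under $\varepsilon_j=\pm1$ can be coupled to differ only in labels, and in at most $\theta n/k$ of them on average. So the rule satisfies $\mathbb E[\varepsilon_j\mu(x^j)]\le\tau\theta n/(2k)\le R/2$. Its average excess risk is at least $\theta R/2$. Take the supremum over $k$ and the points. ∎

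**Corollary 3.3 (Stable conformal sets for every class).** *Let $\tilde\mu$ be the computed version of $\mu_{\hat z}$, for one arbitrary $\hat z$. Let $\tilde Q$ be the corresponding residual quantile. With probability at least $1-\beta$,*
$$[\tilde\mu(x_n)\pm(\tilde Q-4\tau)]\ \subset\ \Gamma^{(\alpha)}(x_n)\ \subset\ [\tilde\mu(x_n)\pm(\tilde Q+4\tau)],$$
*where an interval of negative radius is empty. For exchangeable data, the outer interval has coverage at least $1-\alpha-\beta$.*

*Proof.* When the computation succeeds, $|\tilde\mu(x_i)-\mu_z(x_i)|\le\tau+1/n\le2\tau$ for all $i$ and $z$. Hence $|\tilde Q-Q(z)|\le2\tau$, unless both are infinite. The inclusions follow. ∎

The rest of this section proves Theorem 3.1. *Neighbors* are datasets that differ in one label in case (a), and in one example in case (b). Subtracting $\ell(0,y)$, we assume $|\ell|\le1$. Set
$$L=\lceil\log_2n\rceil+1,\qquad\Lambda=C_0\log n,$$
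where $C_0$ is a large absolute constant. A quantity is *negligible* if it is at most $(n\Lambda)^{c}e^{-\Lambda/c}$ for a constant $c$ independent of $C_0$. For $C_0$ large, each negligible quantity below is at most $1$.

### 3.1. Smoothing a Model Fit

A minimizer can be unstable, but the minimal value cannot. Gaussian smoothing transfers this regularity to the mean minimizer, as in the analysis of perturbed leaders (Abernethy et al., 2014).

**Lemma 3.4.** *Let $\Phi$ be a continuous function on a compact set, and $\varphi$ a continuous map from that set to $[-1,1]^m$. Let $V(w)=\min_f\{\Phi(f)+\langle w,\varphi(f)\rangle\}$, and let $f_\xi$ be a minimizer for $w=\sigma\xi$. Then*
$$\bar\varphi:=\mathbb E\varphi(f_\xi)=\sigma^{-1}\mathbb E\big[(V(\sigma\xi)-V(0))\,\xi\big].\tag{2}$$
*If $\Phi$ is changed by a function that stays within $\delta$ of a constant, the law of $\bar\varphi+\nu\xi'$ changes by at most $\delta/(\sigma\nu)$ in total variation.*

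*Proof.* The function $V$ is concave and Lipschitz. Wherever it is differentiable, its gradient is the value of $\varphi$ at any minimizer. Gaussian integration by parts gives (2).

The change in $V$ also stays within $\delta$ of a constant, and constants integrate to zero against $\xi$. For any unit vector $e$, the change in $\langle e,\bar\varphi\rangle$ is therefore at most $\delta\,\mathbb E|\langle e,\xi\rangle|/\sigma\le\delta/\sigma$. Two Gaussians with covariance $\nu^2I$ and means at distance $s$ are within $s/\nu$ in total variation. ∎

We call $\bar\varphi+\nu\xi'$ the *release* of $\varphi$ under $\Phi$, with parameters $(\sigma,\nu)$. The labels will enter the algorithm only through releases.

### 3.2. Nested Intervals

A release of all $n$ fitted values would need too much perturbation. Instead, we locate a good predictor by successive bisections, in the spirit of chaining. At each step we release only its few large deviations from a current guess.

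At a given *level*, every point $x$ carries an interval $I(x)\subset[0,1]$ of length $\delta$. In case (a), only the observed features are considered. Define
$$q_I(t,y)=\ell(\Pi_It,y)+|t-\Pi_It|,\qquad G(f)=\sum_{i=1}^nq_{I(x_i)}(f_i,y_i).$$
The function $q_I(\cdot,y)$ is convex and $1$-Lipschitz. The working class $\mathcal G$ is

- in case (a), the closed convex hull of $\{(f_1,\dots,f_n):f\in\mathcal F\}$;
- in case (b), the clipped class $\{x\mapsto\Pi_{I(x)}f(x):f\in\mathcal F\}$.

The term $|t-\Pi_It|$ does not involve the labels, and it vanishes in case (b). Each remaining term varies by at most $\delta$ over $\mathcal G$. Consequently,
$$\text{for neighbors with the same intervals, }G-G'\text{ stays within }\delta\text{ of a constant on }\mathcal G.\tag{3}$$

Given a center function $c$ with values in $[0,1]$ and a radius $a\ge0$, let
$$Uf=c+\operatorname{sign}(f-c)\,(|f-c|-a)_+,\qquad u_i(f)=(Uf)_i-c_i.$$
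Thus $Uf$ moves the center just enough to bring it within $a$ of $f$. The map $U$ is pointwise $1$-Lipschitz.

> **Algorithm 1: Stabilized model fit**
>
> Shuffle the examples uniformly. Set $I(x)=[0,1]$ and $\bar k=\lceil\log_2(1/\tau)\rceil$.
>
> **For** each level $k=0,\dots,\bar k-1$:
>
> 1. Set $\delta=2^{-k}$, $\ \zeta=\delta/(24L)$, $\ \eta=\tau/(2L^2\delta)$ and $b=\Lambda^5/\eta$. Let $c(x)$ be the midpoint of $I(x)$.
> 2. **For** each round $t=0,\dots,L-1$, use the radius $a_t=6\zeta t$. Put each index in a set $T$ independently with probability $p_t=2^{t+1-L}/b$. Obtain $g$ from Proposition 3.5 and replace $c$ by $Ug$.
> 3. Replace $I(x)$ by its subinterval of length $\delta/2$ whose midpoint is closest to $c(x)$.
>
> **Return** the midpoints $\hat\mu(x)$.

The learner of Theorem 3.1 is $\mu_{\mathcal D}=\mathbb E\hat\mu$. It is symmetric because of the shuffle. At every level, $\delta>\tau$ and $1/(2L^2n)\le\eta\le1$.

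**Proposition 3.5 (Refinement).** *Fix $I$, $c$, $T$ and $a\le\delta/4$. Using at most $\Lambda$ releases, one can produce a random $g\in\mathcal G$ with the following properties.*

*(i) Its laws on neighbors are within $\eta$ in total variation. In case (b), this requires that the replaced example is not in $T$.*

*(ii) There is a random $f\in\mathcal G$ such that*
$$\mathbb E\Big[G(f)+12b\sum_{i\in T}\big(|u_i(f)-u_i(g)|-2\zeta\big)_+\Big]\le\inf_{f'\in\mathcal G}\Big\{G(f')+b\sum_{i\in T}|u_i(f')|\Big\}+C.\tag{4}$$

The function $f$ fits the data well, and $g$ reproduces its deviations on $T$. Only $g$ is computed. We write $P_T$ for the infimum in (4) and prove the two cases in turn.

### 3.3. Refinement with Linear Fits

*Proof of Proposition 3.5, case (a).* A first release finds the coordinates that deviate, and a second reads their values. Both use
$$\omega=\zeta/3,\qquad\nu=\omega/\Lambda,\qquad\sigma=2\delta/(\eta\nu)\le\Lambda^2/\eta.$$

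1. Let $\varphi_i(f)=|u_i(f)|$, which is convex in $f$. Let $z$ be the release of $(\varphi_i)_{i\in T}$ under $G+b\sum_T\varphi_i$. Set $A=\{i\in T:z_i>2\omega\}$.
2. Let $D_0(f)=\sum_{T\setminus A}(\varphi_i(f)-3\omega)_+$. Let $z'$ be the release of $(f_i-c_i)_{i\in A}$ under
$$\Phi(f)=G(f)+24b\,D_0(f)+\Lambda\sigma\sum_{i\in A}|f_i-c_i|.$$
3. Return a $g\in\mathcal G$ that minimizes, within $1/b$,
$$D(g)=D_0(g)+\sum_{i\in A}(|g_i-c_i-z_i'|-\omega)_+.$$

By (3) and Lemma 3.4, each release costs $\eta/2$ in total variation. Step 3 does not read the labels. This proves (i).

For (ii), we may assume that every coordinate of the two added noises is at most $\omega$ in absolute value. The complementary event contributes a negligible amount.

Let $f^1=\mathbb Ef_\xi$ and $\bar\varphi=\mathbb E\varphi(f_\xi)$ in the first release. Comparing $f_\xi$ with any fixed element of $\mathcal G$ shows that the expected perturbed minimum is at most $P_T$. Since $0\le\varphi_i\le1$,
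$$(b+\sigma\xi_i)\varphi_i\ge\tfrac b2\varphi_i-(\sigma|\xi_i|-\tfrac b2)_+.$$
The last term has negligible mean, because $b/2\ge\Lambda\sigma$. Jensen's inequality gives
$$G(f^1)+\frac b2\sum_{i\in T}\bar\varphi_i\le P_T+1,\qquad\varphi_i(f^1)\le\bar\varphi_i.\tag{5}$$

Outside $A$ we have $\bar\varphi_i\le3\omega$, so $D_0(f^1)=0$. On $A$ we have $\bar\varphi_i>\omega$, so
$$|f_i^1-c_i|\le a+\bar\varphi_i\le(1+18L)\,\bar\varphi_i.$$
As $\Lambda\sigma(1+18L)\le b/2$, inequality (5) yields $\Phi(f^1)\le P_T+1$.

Let $f$ be the mean minimizer in the second release. The penalty $\Lambda\sigma|f_i-c_i|$ dominates the perturbation $\sigma\xi_i(f_i-c_i)$, up to the term $\sigma(|\xi_i|-\Lambda)_+$, whose mean is negligible. The same comparison and Jensen's inequality give
$$G(f)+24b\,D_0(f)\le\Phi(f^1)+1\le P_T+2.$$

Since $|f_i-c_i-z_i'|\le\omega$ on $A$, we have $D(f)=D_0(f)$, and so $D(g)\le D_0(f)+1/b$. Bound $|u_i(f)-u_i(g)|$ by $|f_i-g_i|$ on $A$, and by $\varphi_i(f)+\varphi_i(g)$ outside $A$. Then
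$$\sum_{i\in T}(|u_i(f)-u_i(g)|-6\omega)_+\le D(f)+D(g)\le2D_0(f)+1/b.$$
As $6\omega=2\zeta$, this proves (4). ∎

### 3.4. Refinement with General Fits

The clipped class is not convex, so a mean minimizer may be far from all its elements. We first isolate one solution by a random tilt, and release it with so much noise that almost nothing is revealed. A weak attraction toward this release then permits a more accurate one, and so on. The point of the analysis is that errors add up over these steps, while the precision grows geometrically.

*Proof of Proposition 3.5, case (b).* Encode $f\in\mathcal G$ by the vector $h(f)\in\{0,1\}^m$ with entries
$$\mathbb 1\{u_i(f)\ge j\zeta\}\quad\text{and}\quad\mathbb 1\{u_i(f)\le-j\zeta\},\qquad i\in T,\ 1\le j\le1/\zeta.$$
Then
$$\zeta\|h(f)\|_1\le\sum_{T}|u_i(f)|,\qquad\sum_{T}(|u_i(f)-u_i(g)|-2\zeta)_+\le\zeta\|h(f)-h(g)\|_1.\tag{6}$$
Let $\mathcal H=h(\mathcal G)$ and $G(h)=\inf\{G(f):h(f)=h\}$. Set
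$$B=b\zeta,\quad\rho=B/\Lambda,\quad J=\lfloor\Lambda/10^4\rfloor,\quad\kappa=J\delta/\eta,$$
so that $B\ge\Lambda^3\kappa$. For $t\in[J]$, set
$$\lambda_t=2^{t-J}\Lambda\kappa,\qquad\sigma_t^2=\kappa\lambda_t,\qquad\nu_t^2=\kappa/\lambda_t.$$

**The rule.** Draw $w$ from the exponential law with mean $\rho^2$, and let $\theta=\sqrt w\,\xi$. On $\mathcal H$, define
$$O(h)=G(h)+B\|h\|_1+\langle\theta,h\rangle.$$
Let $z_1$ be the release of $h$ under $O$. For $t\ge2$, let $z_t$ be its release under $O(h)+\frac{\lambda_t}2\|h-z_{t-1}\|^2$. Step $t$ uses parameters $(\sigma_t,\nu_t)$. Round $z_J$ to the nearest $\hat h\in\{0,1\}^m$, and return a $g\in\mathcal G$ minimizing $\|h(g)-\hat h\|_1$. Each of these minimizations is a general oracle query.

**Stability.** If the replaced example is outside $T$, then $\mathcal H$ is the same for both datasets, and (3) passes to $G(h)$. Each release costs $\delta/(\sigma_t\nu_t)=\eta/J$. The final query involves no labels and only the features in $T$. This proves (i).

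**Effect of the tilt.** Let $h^*$ minimize $O$, and put
$$r(h)=O(h)-O(h^*),\qquad O_0=\min_{\mathcal H}\{G(h)+B\|h\|_1\},\qquad M=O_0-\mathbb EO(h^*).$$
By (6), $O_0\le P_T$. The function
$$W(s)=O_0-\mathbb E\min_{\mathcal H}\{G(h)+B\|h\|_1+\sqrt s\langle\xi,h\rangle\}$$
is nonnegative, and $M=\mathbb EW(w)$. Since $w$ is exponential, a change of variable gives $\mathbb EW(w+s)\le e^{s/\rho^2}M$.

Let $N\sim\mathcal N(0,sI)$ be independent of $\theta$, with $4s\le\rho^2$. Then
$$\mathbb E\max_{h\in\mathcal H}\{2\langle N,h^*-h\rangle-r(h)\}=\mathbb EW(w+4s)-M\le8sM/\rho^2.$$
Hence any random $h\in\mathcal H$, even one that depends on $N$, satisfies
$$\mathbb E\langle N,h^*-h\rangle\le\tfrac12\mathbb Er(h)+4sM/\rho^2.\tag{7}$$

**The recursion.** Let $h_t$ be the minimizer at step $t$ under the perturbation $\sigma_t\xi_t$. Let $\bar h_t$ be its mean over $\xi_t$, so that $z_t=\bar h_t+\nu_t\xi_t'$. Put
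$$r_t=\mathbb Er(h_t),\qquad v_t=\mathbb E\|h_t-\bar h_t\|^2.$$
For $t\ge2$, expanding the square shows that $h_t$ minimizes
$$r(h)+\tfrac{\lambda_t}2\|h-\bar h_{t-1}\|^2+\langle N_t,h\rangle,\qquad N_t=\sigma_t\xi_t-\lambda_t\nu_{t-1}\xi_{t-1}'.$$
The vector $N_t$ is independent of $(\theta,h_{t-1})$. Its coordinates have variance $3\kappa\lambda_t\le\rho^2/4$.

Compare $h_t$ with $h_{t-1}$ in this objective and take expectations. We have $\mathbb E\langle N_t,h_{t-1}\rangle=\mathbb E\langle N_t,h^*\rangle=0$. Also $\mathbb E\|h_t-\bar h_{t-1}\|^2\ge v_t$, since $\bar h_{t-1}$ does not depend on $\xi_t$. With (7), we obtain
$$r_t+\tfrac{\lambda_t}2v_t\le r_{t-1}+\tfrac{\lambda_t}2v_{t-1}+\tfrac12r_t+12\kappa\lambda_tM/\rho^2.$$
Because $\lambda_t=2\lambda_{t-1}$, this reads
$$\frac{r_t}{\lambda_t}+v_t\le\frac{r_{t-1}}{\lambda_{t-1}}+v_{t-1}+\frac{24\kappa M}{\rho^2}.\tag{8}$$

**The first step.** We have $r(h_1)\le\langle\sigma_1\xi_1,h^*-h_1\rangle$, so (7) gives $r_1/\lambda_1\le8\kappa M/\rho^2$.

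For $v_1$ we use the isolation argument of Mulmuley et al. (1987). For a coordinate $j$ that is not constant on $\mathcal H$, let $\Delta_j$ be the minimum of $O$ with that coordinate equal to $1$, minus its minimum with that coordinate equal to $0$. Given $w$ and the other coordinates of $\theta$, the variable $\Delta_j$ is $\theta_j$ plus a constant. Its density is therefore at most $\mathbb E(2\pi w)^{-1/2}\le1/\rho$.

If $h_1$ and $h^*$ differ at $j$, then $|\Delta_j|\le r(h_1)\le\sigma_1\|\xi_1\|_1$. Hence
$$v_1\le\mathbb E\|h_1-h^*\|^2\le2m^2\sigma_1/\rho.$$
As $\sigma_1$ contains the factor $2^{-J/2}$, the quantity $Bv_1$ is negligible.

**Conclusion.** Wherever $h_J$ and $\hat h$ differ, either $h_J-\bar h_J$ or $\nu_J\xi'_J$ has a coordinate of size at least $1/4$. The second possibility has negligible probability, since $\nu_J^2=1/\Lambda$. So $\mathbb E\|h_J-\hat h\|_1\le16v_J$, up to a negligible term. Using $\lambda_J\le B$ and summing (8),
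$$\mathbb E\big[r(h_J)+24B\|h_J-\hat h\|_1\big]\le384B\Big(\frac{r_J}{\lambda_J}+v_J\Big)+1\le\frac{9216\,J\kappa B}{\rho^2}M+2\le M+2.$$
The last step uses $\kappa B/\rho^2\le1/\Lambda$ and $J\le\Lambda/10^4$.

For every $h\in\mathcal H$,
$$G(h)\le O(h^*)+r(h)+\sum_j(|\theta_j|-B)_+.$$
Each $\theta_j$ is a Laplace variable with scale $\rho/\sqrt2$, so the sum has negligible mean. Since $\mathbb EO(h^*)=O_0-M$, the unknown quantity $M$ cancels:
$$\mathbb E\big[G(h_J)+24B\|h_J-\hat h\|_1\big]\le O_0+3\le P_T+3.$$
Choose $f$ with $h(f)=h_J$ and $G(f)\le G(h_J)+1$. By the definition of $g$, we have $\|h(f)-h(g)\|_1\le2\|h_J-\hat h\|_1$. Now (6) gives (4). ∎

### 3.5. Stability and Accuracy Bounds

*Proof of stability in Theorem 3.1.* Run Algorithm 1 on two neighbors with the same shuffle and the same sets $T$. Couple the outputs $g$ maximally for as long as the runs agree. If they agree at the start of level $k$, they separate during that level with probability at most
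$$\sum_{t<L}(p_t+\eta)\le2/b+L\eta\le2L\eta.$$
In that case, both final predictions lie in the same intervals of length $\delta=2^{-k}$. Each level thus contributes at most $2L\eta\delta=\tau/L$ to $\mathbb E\sup_x|\hat\mu(x)-\hat\mu'(x)|$. There are $\bar k\le L$ levels. ∎

*Proof of (1).* Write $\psi=\psi(\tau)$, and let $V_k=\inf_{\mathcal G}G$ at level $k$. Within a level, for $t=0,\dots,L$, define
$$P_t=\inf_{f\in\mathcal G}\Big\{G(f)+bp_t\sum_{i=1}^n(|f_i-c_i|-a_t)_+\Big\},$$
where $c$ is the center after $t$ rounds. As $bp_0\le1/n$, we have $P_0\le V_k+1$.

At the other end, $bp_L=2$ and $a_L=\delta/4$. Let $I'$ be the interval chosen in step 3. Whenever $|s-c|\le\delta/4$, we have $\Pi_{I'}s=\Pi_Is$, and so $q_{I'}(s,y)=q_I(s,y)$. Both functions are $1$-Lipschitz. Thus, for all $s$,
$$q_{I'}(s,y)\le q_I(s,y)+2(|s-c|-\delta/4)_+.$$
In case (b), clipping to $I'$ can only decrease $q_{I'}$. In both cases, $V_{k+1}\le P_L$.

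Now consider round $t$, and condition on the past. The mean over $T$ of the infimum in (4) is at most $P_t$. Take $f$ and $g$ from Proposition 3.5, and let $d_i=|u_i(f)-u_i(g)|$. Since $|f_i-(Ug)_i|\le a_t+d_i$,
$$P_{t+1}\le G(f)+2bp_t\sum_{i=1}^n(d_i-6\zeta)_+.$$

Let $H(s)$ be the logarithm of the largest size of a subset of $\overline{\operatorname{conv}}\,\mathcal F$, restricted to the sample, whose pairwise sup-norm distances exceed $s$. Clipping and $U$ are pointwise $1$-Lipschitz and do not depend on $T$. So $U\mathcal G$ has an $s$-cover of size $e^{H(s)}$ that is fixed before $T$ is drawn. Lemma A.1 then gives
$$\mathbb E\Big[2bp_t\sum_{i=1}^n(d_i-6\zeta)_+\Big]\le\mathbb E\Big[12b\sum_{i\in T}(d_i-2\zeta)_+\Big]+48b\int_\zeta^1H(s)\,ds.$$
Together with (4), this shows that $\mathbb EP_{t+1}\le P_t+C+48b\int_\zeta^1H$.

Suppose that $\zeta>4\psi$. Lemma A.2 gives $H(s)\le C\Lambda^2n\tau\psi/s^2$ for $s\ge\zeta$. Hence
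$$b\int_\zeta^1H\le\frac{2L^2\Lambda^5\delta}{\tau}\cdot C\Lambda^2n\tau\psi\cdot\frac{24L}\delta\le C\Lambda^{10}n\psi.$$
Summing over the rounds, $\mathbb EV_{k+1}\le\mathbb EV_k+C\Lambda^{11}(n\psi+1)$.

Let $k_*$ be the first $k$ with $2^{-k}\le96L\psi$ or $k=\bar k$. All earlier levels have $\zeta>4\psi$. The output lies in the intervals of level $k_*$, so
$$\mathbb E\sum_i\ell(\hat\mu(x_i),y_i)\le\mathbb EV_{k_*}+n2^{-k_*}\le V_0+C\Lambda^{12}(n\psi+1)+n\max(96L\psi,\tau).$$
Finally, $V_0\le\inf_{\mathcal F}\sum_i\ell(f_i,y_i)$ and $1\le n\tau$. Jensen's inequality gives (1). ∎

**Remark 3.6 (Nonconvex losses).** In case (b), convexity of $\ell$ was used only in the last line. For any $1$-Lipschitz loss, the randomized predictor $\hat\mu$ satisfies (1) in expectation and is $\tau$-stable under the coupling above.

### 3.6. Practical Computation

*Proof of the running time in Theorem 3.1.* A run makes at most $L^2\Lambda$ releases. Their dimensions are polynomial in $n$, and their parameters $\sigma,\nu$ lie in $[n^{-C},n^C]$.

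We estimate (2) by Monte Carlo. After division by $\sigma$, the integrand has norm at most $\|\xi\|_1\|\xi\|$. Polynomially many evaluations of $V$, each to inverse polynomial accuracy, therefore give a mean Euclidean error of at most $\nu/(2nL^2\Lambda)$. After the noise $\nu\xi'$ is added, the computed release is within $1/(2nL^2\Lambda)$ of the exact one in total variation. A whole run is thus within $1/(2n)$ of Algorithm 1. By Hoeffding's inequality, the average of $Cn^2\log(2n/\beta)$ independent runs is within $1/n$ of $\mu_{\mathcal D}$ at $n$ given points, with probability at least $1-\beta$.

In case (b), evaluating $V$ takes one oracle call. In case (a), first replace any negative weight $b+\sigma\xi_i$ by zero, which introduces a negligible bias. Every problem to be solved then has the form $\min_{\mathcal G}\Psi$, where $\Psi$ is separable, convex and $\gamma$-Lipschitz on $[0,1]^n$. We may take $\gamma\le n^C$, since discarding Gaussian draws with a coordinate larger than $\Lambda$ in absolute value again introduces a negligible bias.

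To solve such a problem, run online gradient ascent (Zinkevich, 2003) over $\|w\|\le\gamma$ on the payoff $\Psi(v)+\langle w,f-v\rangle$. Answer each $w$ by a minimizing pair $(f,v)\in\mathcal G\times[0,1]^n$. This takes one linear oracle call and $n$ scalar convex minimizations, and the resulting payoff is at most $\min_{\mathcal G}\Psi$. After $N$ steps, the averages satisfy
$$\Psi(\bar f)\le\Psi(\bar v)+\gamma\|\bar f-\bar v\|\le\min_{\mathcal G}\Psi+C\gamma\sqrt{n/N},$$
up to the tolerance of the inner minimizations. Polynomially many steps suffice. ∎

## 4. Discussion

A stability bound need not be a property that one hopes to prove about a given fit. It can be an input to the fitting procedure. For every bounded class, its statistical price is $\psi(\tau)$ up to logarithms in the range $1/n\le\tau\le\mathfrak R_n$, and its computational price is polynomial. For trees of fixed depth and for Lipschitz or monotone regression, this gives polynomial-time conformal sets without data splitting and with a certified approximation gap.

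The result has limitations. The polynomial and the power of the logarithm are large, and we make no claim of practical speed. The computed values are certified only if the oracle is accurate, which gradient descent on a neural network does not ensure. The stabilized predictor is generally not an element of $\mathcal F$.

The two oracles also leave a question open. Convexifying the clipped loss adds the term $|t-\Pi_It|$, which ignores labels but is sensitive to features. This is why linear fits suffice for the notion of stability used in conformal prediction. We do not know whether they suffice for uniform stability at the same rate.

## A. Appendix

We prove the three auxiliary bounds used above.

### A.1. From the Subsample to the Sample

**Lemma A.1.** *Suppose that $\mathcal U\subset[0,1]^n$ has a sup-norm $s$-cover of size at most $e^{H(s)}$ for each $s>0$. Let $T$ contain each index independently with probability $p$. Then*
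$$\mathbb E\sup_{u,u'\in\mathcal U}\Big\{p\sum_{i=1}^n(|u_i-u_i'|-6\zeta)_+-6\sum_{i\in T}(|u_i-u_i'|-2\zeta)_+\Big\}\le24\int_\zeta^1H(s)\,ds.$$

*Proof.* Fix $s$. To each pair of cover elements, attach the set $Z$ of coordinates where they differ by more than $4s$. We have
$$\mathbb Ee^{p|Z|/2-|Z\cap T|}=\big[e^{p/2}(1-p+p/e)\big]^{|Z|}\le1.$$
There are at most $e^{2H(s)}$ such sets. By Jensen's inequality, $\mathbb E\max_Z\{p|Z|-2|Z\cap T|\}\le4H(s)$.

Given $u$ and $u'$, let $d_i=|u_i-u_i'|$. The set $Z$ attached to their approximants contains $\{i:d_i>6s\}$ and is contained in $\{i:d_i>2s\}$. Therefore
$$\mathbb E\sup_{u,u'}\big\{p\,\#\{i:d_i>6s\}-2\,\#\{i\in T:d_i>2s\}\big\}\le4H(s).$$
Integrate over $s\in[\zeta,1]$ and multiply by $6$. ∎

### A.2. Entropy and Rademacher Complexity

Let $H$ be the packing entropy of the convex hull defined in Section 3.5. The counting argument below is that of Alon et al. (1997).

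**Lemma A.2.** *For $4\psi(\tau)<s\le1$, we have $H(s)\le C\log^2(2n/s)\,n\tau\psi(\tau)/s^2$.*

*Proof.* Assume $H(s)>0$. Round the coordinates of a largest packing to the nearest multiples of $s/4$. Any two rounded vectors differ by more than $3s/4$ in some coordinate.

A *split* is a triple $(i,v,v')$ of a coordinate and two grid values with $v'-v>3s/4$. There are at most $q=n(4/s+2)^2$ splits. A family of vectors *realizes* a set of splits on distinct coordinates if every choice of one value per split is matched by some member.

We claim that any subfamily of size at least $(3q)^j$ realizes at least $2^j$ sets. For $j=0$, it realizes the empty set. For $j\ge1$, group its members into disjoint pairs. Some split $(i,v,v')$ separates at least $(3q)^{j-1}$ of the pairs. By induction, the members with value $v$ at $i$ realize at least $2^{j-1}$ sets, and so do those with value $v'$. None of these sets involves $i$. A set realized by both groups remains realized when $(i,v,v')$ is added. This gives at least $2^j$ sets in total.

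Let $d\ge1$ be the largest size of a realized set. At most $(q+1)^d$ sets are realized, so the claim gives $H(s)\le Cd\log^2(2n/s)$.

On the $d$ coordinates of a largest realized set, every sign pattern is attained with margin $3s/8-s/8=s/4$ around the midpoints of the splits. A linear function has the same supremum on $\mathcal F$ as on its closed convex hull. Hence $\mathfrak R_d\ge s/4>\psi(\tau)$. The definition of $\psi$ then forces $d\,\mathfrak R_d^2\le n\tau\psi(\tau)$, and so $d\le16n\tau\psi(\tau)/s^2$. ∎

**Lemma A.3.** *For $k\le n$, we have $k\mathfrak R_k^2\le4n\mathfrak R_n^2$. In particular, $\psi(\tau)\le4\mathfrak R_n^2/\tau$.*

*Proof.* Repeat each of $k$ points $q=\lfloor n/k\rfloor\ge n/(2k)$ times. By Jensen's inequality, adding further points to reach $n$ does not decrease the unnormalized Rademacher sum. The $q$ signs at one point add up to a symmetric variable whose mean absolute value is at least $\sqrt{q/2}$, by Khintchine's inequality. Applying Jensen's inequality to these absolute values gives
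$$n\mathfrak R_n\ge\sqrt{q/2}\;k\mathfrak R_k\ge\tfrac12\sqrt{nk}\,\mathfrak R_k.\qquad∎$$
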